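# The Complexity of Local-Learning-Based Feature Selection: A Margin Threshold and the Optimality of Exhaustive Search under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the cost of finding feature weights that give the nearest-neighbor rule a large leave-one-out margin. The data consist of $N$ samples with $J$ features in $[0,1]$, and some nonnegative weights of total mass one give every sample margin at least $\gamma$. For fixed $\gamma>1/2$, a linear program finds weights with a constant margin on all but a constant number of samples. For fixed $\gamma<1/2$, assuming the randomized gap exponential time hypothesis (Gap-ETH), even giving 51 percent of the samples one hundredth of the promised margin takes worst-case time $J^{\Omega(\log N/\gamma^2)}$. The implied constant is uniform for $\gamma$ bounded away from $1/2$, and the bound holds already when $N$ is polylogarithmic in $J$. Exhaustive search matches it up to a constant factor in the exponent. For each fixed $\gamma<1/2$ and large $J\ge N$, we also prove an unconditional statistical-query lower bound of $J^{\Omega(\log N)}$. This bound applies to arbitrary classifiers and holds when the irrelevant features are independent noise.

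**Index Terms:** Feature selection; local learning; nearest-neighbor margin; hardness of approximation; statistical queries.

## 1 Introduction

Many classification problems have far more features than samples, and their labels depend on those features nonlinearly. Local learning addresses both difficulties by rescaling the features until each sample is closer to a sample of its own class than to any sample of the other class. This idea underlies RELIEF [2], Simba [3], I-RELIEF [4], and the algorithm of Sun, Todorovic, and Goodison [1].

The work in [1] pursues three goals together: no assumption on the data distribution, a sample size logarithmic in the number of features, and no combinatorial search. Its algorithm provably converges to an initialization-independent solution when the kernel is wide enough. That result leaves a basic question open. If weights with a large margin exist, can any efficient algorithm find comparably good ones?

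For linear classifiers the answer is yes, by linear programming. For the nearest-neighbor margin, we show that the answer changes at $\gamma=1/2$, with features scaled to $[0,1]$ and weights summing to one. Above this value, a linear program finds a constant margin on all but a constant number of samples. Below it, under randomized Gap-ETH, exhaustive search over sparse weight vectors is optimal up to a constant factor in the exponent, and the worst-case cost is

$$J^{\Theta(\log N/\gamma^2)}.$$

The constants depend only on the requested accuracy and on a lower bound for $1/2-\gamma$.

The lower bound does not rely on label noise, since every sample has the promised margin. It also allows a very weak answer, in which slightly more than half of the samples keep an arbitrarily small fixed fraction of that margin. As a consequence, the logistic objective of [1] is hard to approximate for narrow kernels.

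We then ask whether the difficulty comes from insisting on feature weights, or from adversarial irrelevant features. For statistical-query algorithms, an exponent of order $\log N$ remains necessary with arbitrary output classifiers and independent noise features. On the same distributions, wide kernels lose the margin altogether.

Section 2 reviews prior work. Section 3 presents the two algorithms, and Section 4 proves the matching lower bound. Section 5 analyzes query complexity. Section 6 discusses the origins and limits of the results.

## 2 Literature Review

The nearest-neighbor margin is implicit in RELIEF [2] and was made an objective for feature selection in [3]. It is not concave in the weights, because the nearest hit depends on them. Simba uses gradient steps, while [1] and [4] alternate between estimating neighbors and estimating weights. Large-margin metric learning [5] obtains a convex problem by fixing target neighbors beforehand. To our knowledge, no matching computational bounds were known when the neighbors must be found together with the weights.

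Classical hardness results for feature selection concern discrete subsets [6]. The closest result for weights is that of Diakonikolas, Kane, and Manurangsi [7]. They obtain an essentially tight exponent $1/\gamma^2$ for proper agnostic learning of $\ell_1$-bounded halfspaces. Their problem is easy when every sample has the promised margin. Ours is hard in that case, and its exponent has an additional factor $\log N$.

Patel and Vempala [8] study polyhedra with a Euclidean margin, which is a different geometry. Vardi [9] proves cryptographic lower bounds for functions of few variables. Such functions need not have a constant margin. For example, the parity of $k$ bits has margin at most $1/k$ on the full cube.

Enumerating sparse mixtures is a standard source of quasi-polynomial algorithms [10], and birthday repetition is a standard source of lower bounds for them [11], [12]. Our reduction begins with random blocks of clauses, following Dinur and Manurangsi [13] and Manurangsi [14]. Lemma 2 below is a version of their agreement theorems, proved directly for our parameters. The main new step converts agreement into nearest-neighbor margin and controls every weight vector at the scale $\gamma$.

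## 3 Two Algorithms

Let $\{(\mathbf x_n,y_n)\}_{n=1}^N\subset[0,1]^J\times\{\pm1\}$ be a data set with at least two samples in each class. Samples are distinguished by their indices. Write

$$\Delta=\{\mathbf w\ge0:\|\mathbf w\|_1=1\},\qquad d_{\mathbf w}(\mathbf x,\mathbf x')=\sum_jw_j|x_j-x'_j|.$$

The margin of sample $n$ is the distance to its nearest miss minus the distance to its nearest hit:

$$\rho_n(\mathbf w)=\min_{i:\,y_i\ne y_n}d_{\mathbf w}(\mathbf x_n,\mathbf x_i)-\min_{i\ne n:\,y_i=y_n}d_{\mathbf w}(\mathbf x_n,\mathbf x_i).$$

**Definition 1.** For fixed rational $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2)$, the problem $\mathrm{Margin}(\gamma,\varepsilon)$ is to distinguish two cases:

- **Yes:** some $\mathbf w\in\Delta$ has $\rho_n(\mathbf w)\ge\gamma$ for all $n$.
- **No:** every $\mathbf w\in\Delta$ has $\rho_n(\mathbf w)\ge\varepsilon\gamma$ for at most $(1/2+\varepsilon)N$ samples.

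Margins are easy to evaluate. A lower bound for this decision problem therefore also applies to finding the weights.

### 3.1 Exhaustive Search

Let $\Delta_k$ be the set of averages of $k$ coordinate vectors, with repetition allowed. It has at most $J^k$ elements. The following is the usual sampling argument [10].

**Lemma 1.** *If $k\ge4\xi^{-2}\ln N$, then for every $\mathbf w\in\Delta$ there is $\hat{\mathbf w}\in\Delta_k$ with $|\rho_n(\hat{\mathbf w})-\rho_n(\mathbf w)|\le\xi$ for all $n$.*

*Proof.* Draw $k$ features independently from $\mathbf w$. By Hoeffding's inequality, a given pairwise distance changes by more than $\xi/2$ with probability at most $2N^{-2}$. There are fewer than $N^2/2$ pairs, so some draw preserves all distances to within $\xi/2$. ∎

Taking $\xi=\varepsilon\gamma$ and enumerating $\Delta_k$ gives the first algorithm.

**Theorem 1.** *In time $(NJ)^{O(1)}J^{O(\ln N/(\varepsilon\gamma)^2)}$, one can find $\hat{\mathbf w}\in\Delta$ such that*

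$$\#\{n:\rho_n(\hat{\mathbf w})\ge(1-\varepsilon)\gamma\}\ \ge\ \max_{\mathbf w\in\Delta}\#\{n:\rho_n(\mathbf w)\ge\gamma\}.$$

*In particular, $\mathrm{Margin}(\gamma,\varepsilon)$ can be solved in this time.*

### 3.2 Margins above One Half

**Theorem 2.** *Let $\eta>0$, and suppose that some $\mathbf w\in\Delta$ gives every sample margin at least $1/2+\eta$. In polynomial time, one can find weights that give margin at least $\eta/2$ to all but at most $1+1/\eta$ samples. Hence $\mathrm{Margin}(1/2+\eta,\varepsilon)$ is solvable in polynomial time for $\varepsilon\le\eta/2$.*

*Proof.* By linear programming, find $\hat{\mathbf w}\in\Delta$ under which all oppositely labeled pairs are at distance at least $1/2+\eta$. The promised vector is feasible.

Suppose that $q\ge2$ samples have margin below $\eta/2$ under $\hat{\mathbf w}$. Their nearest hits are farther than $1/2+\eta/2$, so all distances among these $q$ samples exceed that value.

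We now use Plotkin's argument [15]. The pairwise distances of $q$ numbers in $[0,1]$ sum to at most $q^2/4$, because this convex function is maximized at a vertex of the cube. Averaging over the features gives

$$\frac12+\frac\eta2<\frac{q}{2(q-1)},$$

so $q<1+1/\eta$. This solves the decision problem once $N$ exceeds a constant. Theorem 1 handles bounded $N$. ∎

## 4 Computational Lower Bound

Call a 3-CNF formula *regular* if each clause contains three distinct variables and each variable occurs in exactly five clauses. We use the following form of Gap-ETH [16], [17]. Regularity is obtained by the standard linear-size reductions; see [18].

**Hypothesis (Randomized Gap-ETH).** *There are $c_0,\eta_0>0$ such that no bounded-error algorithm running in time $O(2^{c_0D})$ distinguishes satisfiable regular formulas on $D$ variables from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.*

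We call formulas of the second kind *far from satisfiable*.

**Theorem 3.** *Assume randomized Gap-ETH. For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for every fixed $\gamma\in(0,1/2-\varepsilon]$, no bounded-error algorithm solves $\mathrm{Margin}(\gamma,\varepsilon)$ in time*

$$(NJ)^{O(1)}J^{c\ln N/\gamma^2}.$$

*This holds even for binary features and $N\le(\ln J)^{21}$.*

In the reduction, each feature represents a partial satisfying assignment. A sample is the coordinatewise product of two random sign vectors, called a seed and a mask. The seed ties together features that agree with one another. The mask determines the label.

A global satisfying assignment yields many features whose seeds have few degrees of freedom. Samples with the same mask then have unusually close neighbors. If the formula is far from satisfiable, the only way to bring seeds close is to concentrate the weights, and this brings different masks equally close.

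### 4.1 Blocks and Views

Fix constants $t\ge3$ and $R\ge1$, and let $g$ satisfy $g^{10tR}=o(D)$. Create $tg$ *blocks* $(i,b)$, with color $i\in\{1,\ldots,t\}$ and address $b\in\mathbb Z_g$. For each clause $C$, color $i$, and $r\le R$, choose an independent uniform address $h(C,i,r)$, and put $C$ in that block of color $i$.

The variables of a block are those appearing in its clauses. A *view* of a block is an assignment to these variables that satisfies its clauses. A *group* $\mathbf b\in\mathbb Z_g^t$ consists of the blocks $(i,b_i)$. Let $V_{\mathbf b}$ be the set of variables common to all of them.

**Lemma 2.** *With probability $1-o(1)$, the following statements hold.*

1. *Every block has at most $10RD/g$ variables.*
2. *Suppose that the formula is far from satisfiable. For any choice of one view per block and any two colors $i\ne j$, the views of $(i,b_i)$ and $(j,b_j)$ agree on $V_{\mathbf b}$ for at most a fraction $\delta=4/(\eta_0\sqrt R)$ of the groups $\mathbf b$.*

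*Proof.* Put $Q=5R$. Through its five clauses, a variable receives $Q$ addresses of each color. Call this list of $tQ$ addresses its pattern.

The number of variables with a given pattern has mean $\mu=Dg^{-tQ}$. Its variance is at most $11\mu$, since each variable shares a clause with at most ten others. By Chebyshev's inequality, all pattern counts lie in $[\mu/2,3\mu/2]$, except with probability $O(g^{2tQ}/D)=o(1)$. The same holds for the address patterns of the $5D/3$ clauses. Fix such an outcome. Each block then has at most $10RD/(3g)$ clauses, which proves the first statement.

Let $\nu$ be the law of a variable obtained by choosing a uniform pattern and then a uniform variable with that pattern. Under $\nu$, the addresses are exactly independent and uniform. The uniform law on variables is at most $2\nu$.

Take the two colors to be 1 and 2, with views $\alpha_a$ and $\beta_b$. For $\mathbf c\in\mathbb Z_g^{t-2}$, let $G(a,b,\mathbf c)$ indicate that $\alpha_a$ and $\beta_b$ agree on $V_{(a,b,\mathbf c)}$. Put $G(a,b)=\mathbb E_{\mathbf c}G(a,b,\mathbf c)$. For a variable $v$ with color-1 addresses $A_1,\ldots,A_Q$, define

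$$f_e(v,b)=\frac1Q\sum_{r=1}^QG(A_r,b)\,\mathbf 1[\alpha_{A_r}(v)=e],\qquad e\in\{0,1\}.$$

We first show that one of these two numbers is usually small. Draw $v$ from $\nu$, fix $r\ne r'$, and condition on $A_r=a$ and $A_{r'}=a'$. Write $B_1,\ldots,B_Q$ for the color-2 addresses of $v$, and $\mathbf C_1,\ldots,\mathbf C_Q$ for its tuples of remaining addresses. For $u\le\lfloor Q/2\rfloor$, the events

$$G(a,B_u,\mathbf C_{2u-1})=G(a',B_u,\mathbf C_{2u})=1$$

are independent, and each has probability $p=\mathbb E_bG(a,b)G(a',b)$. Any one of them forces $\alpha_a(v)=\beta_{B_u}(v)=\alpha_{a'}(v)$. Expanding the product $f_0f_1$, whose diagonal terms vanish, we obtain

$$\mathbb E_{v\sim\nu,\,b}\,f_0f_1\le\max_{0\le p\le1}p(1-p)^{\lfloor Q/2\rfloor}\le\frac1Q.$$

Thus $\mathbb E_{v\sim\nu,\,b}\min(f_0,f_1)\le Q^{-1/2}$.

For each $b$, define a global assignment by giving $v$ a value $e$ that maximizes $f_e(v,b)$. If this assignment violates a clause $C$, then each view $\alpha_{h(C,1,r)}$ differs from it at some variable of $C$. Consequently,

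$$\sum_{C\text{ violated}}\ \sum_{r=1}^RG(h(C,1,r),b)\le Q\sum_v\min(f_0(v,b),f_1(v,b)).$$

Divide by $5DR/3$. The right side becomes at most $6\,\mathbb E_{v\sim\nu}\min(f_0,f_1)$. Because the clause patterns are nearly uniform, $R^{-1}\sum_rG(h(C,1,r),b)$ differs from $\mathbb E_aG(a,b)$ by at most $R^{-1/2}$ on average over all clauses. The left side is therefore at least $\eta_0\mathbb E_aG(a,b)-R^{-1/2}$. Averaging over $b$ gives

$$\eta_0\,\mathbb E_{a,b}G(a,b)\le R^{-1/2}+6(5R)^{-1/2}\le4R^{-1/2}.\qquad∎$$

### 4.2 The Data Set

Set $t=\lceil125/\varepsilon^2\rceil$. Choose $K$, and then $R$, so large that

$$\frac9{\sqrt K}\le\frac{\varepsilon^2}{16},\qquad\frac{80K^2t^2\delta}{\varepsilon}\le\frac{\varepsilon^2}{16}.\tag{1}$$

These constants do not depend on $\gamma$. Let $L$ satisfy $2\ln D\le L\le D^{1/(20tR)}$, and put

$$u=2\gamma(1+\varepsilon)<1,\qquad g=\lfloor L/u^2\rfloor.$$

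Throughout, $D$ is sufficiently large in terms of $\varepsilon$ and $\gamma$. In particular, Lemma 2 applies and $g\ge L/(10\gamma^2)$. If a block has no view, the formula is unsatisfiable and the reduction stops. Otherwise, construct the data as follows.

1. **Features.** There is one feature for each pair consisting of a block and one of its views.
2. **Tests.** Each $\mathbf s\in\mathbb Z_g^t$ is a test. It partitions the blocks into the $g$ groups $\mathbf s+(k,\ldots,k)$, $k\in\mathbb Z_g$. Two features are in the same *cell* of the test if their blocks belong to the same group $\mathbf b$ and their views agree on $V_{\mathbf b}$.
3. **Seeds.** For each test, draw $\lceil e^{2L}\rceil$ independent seeds. A seed gives an independent uniform sign to each cell, and each feature takes the sign of its cell.
4. **Masks.** Draw $\lceil e^{6L}\rceil$ independent masks. A mask gives an independent uniform sign to each block, and each feature takes the sign of its block. Give each mask an independent uniform label.
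5. **Samples.** For each seed $\mathbf z$ and mask $\mathbf m$, include the coordinatewise product $\mathbf z\circ\mathbf m$, with the label of $\mathbf m$.

Signs are finally recoded as bits. In terms of signs,

$$d_{\mathbf w}(\mathbf x,\mathbf x')=\frac{1-\langle\mathbf x,\mathbf x'\rangle_{\mathbf w}}2,\qquad\langle\mathbf x,\mathbf x'\rangle_{\mathbf w}=\sum_jw_jx_jx'_j.$$

There are at most $e^{3L}$ seeds, and $e^L\le N\le e^{10L}$. There are at most $tg\,2^{10RD/g}$ features. Repeating a column does not change the attainable margins, so we pad the finished data set to $J=\lfloor\exp(8RD/g)\rfloor$ columns and ignore the copies in the analysis. Then

$$\ln J\,\ln N\le800R\gamma^2D.\tag{2}$$

### 4.3 Satisfiable Formulas

We use the function

$$I(v)=\tfrac{1+v}2\ln(1+v)+\tfrac{1-v}2\ln(1-v).$$

Its power series shows that $v^2/2\le I(v)\le v^2\ln2$ on $[0,1]$.

**Lemma 3.** *If the formula is satisfiable, the data set is a Yes instance with probability $1-o(1)$.*

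*Proof.* Let $\mathbf w$ be uniform on the $tg$ views of a satisfying assignment. In every test, these features occupy $g$ cells of weight $1/g$ each.

The inner product of two seeds of one test is therefore an average of $g$ independent signs. By Cramér's theorem, it is at least $u$ with probability $\exp(-gI(u)-o(g))\ge e^{-L}$. Each test has at least $e^{2L}$ seeds, so with probability $1-o(1)$ every seed has such a partner. Every sample then has a hit within distance $(1-u)/2$.

For two samples with different masks, the inner product is an average of $tg$ independent signs. It exceeds $2\gamma\varepsilon$ with probability at most

$$\exp(-2tg\gamma^2\varepsilon^2)\le e^{-25L}.$$

There are at most $e^{20L}$ pairs, and oppositely labeled samples have different masks. Thus, with probability $1-o(1)$, every margin is at least $(u-2\gamma\varepsilon)/2=\gamma$. ∎

### 4.4 Formulas Far from Satisfiable

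**Lemma 4.** *Suppose that the formula is far from satisfiable, and fix blocks for which Lemma 2 holds. For each fixed $\mathbf w\in\Delta$, with probability at least $1-\exp(-e^L/2)$, at most $(1/2+\varepsilon)N$ samples have margin at least $\varepsilon\gamma/2$.*

*Proof.* Let $W_T$ be the total weight of block $T$. Put $H=4L$ and $\ell(x)=\ln\cosh x$. Note that $H/g\le40\gamma^2$ and $I(\tanh x)=x\tanh x-\ell(x)$.

If more than $H/\ln2$ blocks have positive weight, define $\lambda_0$ and $\Psi$ by

$$\sum_TI(\tanh(\lambda_0W_T))=H,\qquad\Psi=\frac{H+\sum_T\ell(\lambda_0W_T)}{\lambda_0}.$$

The properties of $I$ give

$$\lambda_0\ge H,\qquad\sum_T\tanh^2(\lambda_0W_T)\le2H.\tag{3}$$

Otherwise, call $\mathbf w$ *degenerate* and put $\Psi=1$. We show that masks nearly attain inner product $\Psi$, while most seeds can hardly exceed it.

*Step 1: Every mask has a close partner.* The inner product of two masks is distributed as $Z=\sum_T\xi_TW_T$, with independent uniform signs $\xi_T$. In the degenerate case, $Z=1$ with probability at least $e^{-H}$.

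In the other case, tilt the signs to have means $\tanh(\lambda_0W_T)$. The log likelihood ratio is $H+\lambda_0(Z-\Psi)$. Under the tilted law, it has mean $H$ and variance

$$\sum_T\frac{(\lambda_0W_T)^2}{\cosh^2(\lambda_0W_T)}\le\sum_T\tanh^2(\lambda_0W_T)\le2H.$$

It thus lies within $2\sqrt H$ of $H$ with tilted probability at least $1/2$. Changing the measure back and using (3), we get

$$\Pr\big[Z\ge\Psi-2/\sqrt H\big]\ge\tfrac12e^{-H-2\sqrt H}\ge2e^{-5L}.$$

In both cases, except with probability $\lceil e^{6L}\rceil\exp(-e^L)$, every mask has inner product at least $\Psi-2/\sqrt H$ with some other mask.

*Step 2: Most tests gain little from agreement.* In the degenerate case, put $\Psi_{\mathbf s}=1$ for every test. The conclusions of this step and the next are then trivial. Otherwise, put

$$\lambda=\min\Big\{\lambda_0,\frac{4H}{\varepsilon\gamma}\Big\},\qquad\Psi_{\mathbf s}=\frac{H+\sum_E\ell(\lambda\,\mathbf w(E))}{\lambda},$$

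where $E$ ranges over the cells of test $\mathbf s$ and $\mathbf w(E)$ is the weight of $E$.

For a block $T$ in group $\mathbf b$, let $a_{T,\pi}$ be the weight of its views whose restriction to $V_{\mathbf b}$ is $\pi$. For $x,x'\ge0$,

$$\ell(x+x')=\ell(x)+\ell(x')+\ln(1+\tanh x\tanh x').$$

Hence $\ell$ is superadditive. Since $\tanh$ is subadditive, we also have

$$\ell\Big(\sum_ix_i\Big)\le\sum_i\ell(x_i)+\sum_{i<j}\tanh x_i\tanh x_j.$$

Apply this inequality within each cell, and then superadditivity within each block. Because $\ell(\lambda W)/\lambda$ increases with $\lambda$, the result is

$$\Psi_{\mathbf s}\le\frac{H+\sum_T\ell(\lambda W_T)}\lambda+X_{\mathbf s}\le\Psi+\frac{\varepsilon\gamma}4+X_{\mathbf s},$$

where

$$X_{\mathbf s}=\frac1\lambda\sum_{\{T,T'\}}\sum_\pi\tanh(\lambda a_{T,\pi})\tanh(\lambda a_{T',\pi}).$$

The outer sum runs over pairs of distinct blocks in a common group of $\mathbf s$.

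Call $T$ *heavy* if $W_T>K/g$. There are at most $g/K$ heavy blocks. A pair with $T$ heavy contributes at most $\tanh(\lambda W_T)W_{T'}$. Two blocks of different colors share a group in a $1/g$ fraction of the tests. By the Cauchy–Schwarz inequality and (3), such pairs contribute to $\mathbb E_{\mathbf s}X_{\mathbf s}$ at most

$$\frac1g\sum_{T\text{ heavy}}\tanh(\lambda W_T)\le\sqrt{\frac{2H}{gK}}\le\frac{9\gamma}{\sqrt K}.$$

For the remaining pairs, independently draw one view from each block, with probability proportional to $\mathbf w$. Choose arbitrarily in blocks of weight zero. A pair contributes at most $\lambda W_TW_{T'}$ times the probability that its two views agree on $V_{\mathbf b}$. A random group of a random test is uniform, and Lemma 2 applies to every outcome of the draw. These pairs therefore contribute at most

$$\lambda\Big(\frac Kg\Big)^2g\binom t2\delta\le\frac{80\gamma K^2t^2\delta}{\varepsilon}.$$

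By (1), $\mathbb E_{\mathbf s}X_{\mathbf s}\le\varepsilon^2\gamma/8$. Markov's inequality shows that all but an $\varepsilon/2$ fraction of the tests satisfy

$$\Psi_{\mathbf s}\le\Psi+\varepsilon\gamma/2.\tag{4}$$

*Step 3: Few seeds have an unusually close partner.* Let $\mathbf z$ be a seed of test $\mathbf s$, and let $\mathbf z'$ be any fixed sign vector. Their inner product is a sum of independent signs, one for each cell $E$, with coefficients at most $\mathbf w(E)$ in absolute value. Chernoff's bound gives

$$\Pr\big[\langle\mathbf z,\mathbf z'\rangle_{\mathbf w}>\Psi_{\mathbf s}\big]\le e^{-H}.$$

Call $\mathbf z$ *exceptional* if this inequality between the inner product and $\Psi_{\mathbf s}$ holds for some other seed $\mathbf z'$, from any test.

Order the seeds. Given its predecessors, a seed is exceptional because of a predecessor with probability at most $e^{3L-H}=e^{-L}$. The same holds for successors when the order is reversed. Apply Azuma's inequality in both orders. Except with probability $\exp(-\Omega(e^{2L}))$, at most an $\varepsilon/4$ fraction of the seeds are exceptional.

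*Step 4: Other masks predict no better than chance.* For each sample, let its *foreign neighbor* be the nearest sample with a different mask, with ties broken by index. This choice does not depend on the labels.

Let $M$ be the number of masks and $Y_1,\ldots,Y_M$ their labels. Let $P_{ij}$ be the fraction of samples with mask $i$ whose foreign neighbor has mask $j$. The fraction of samples whose foreign neighbor is a hit equals

$$\frac12+\frac1{2M}\sum_{i\ne j}P_{ij}Y_iY_j.$$

The rows of $P$ sum to one. The terms with $j<i$ therefore form a martingale with increments bounded by one. So do the terms with $j>i$, in reverse order. By Azuma's inequality, the displayed fraction is at most $1/2+\varepsilon/4$, except with probability $\exp(-\Omega(M))$.

*Conclusion.* The failure probabilities sum to at most $\exp(-e^L/2)$. Discard the samples whose test violates (4), whose seed is exceptional, or whose foreign neighbor is a hit. This removes at most $(1/2+\varepsilon)N$ samples.

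For any remaining sample, the foreign neighbor is a nearest miss. By Step 1, applied with the sample's own seed, its distance is at most $(1-\Psi+2/\sqrt H)/2$. No hit with a different mask is closer than this neighbor. Every hit with the same mask is at distance at least $(1-\Psi_{\mathbf s})/2$. By (4), the margin is at most $\varepsilon\gamma/4+1/\sqrt H<\varepsilon\gamma/2$. ∎

### 4.5 Completion of the Proof and Consequences

*Proof of Theorem 3.* Suppose that the formula is far from satisfiable, and put $k=\lceil16\ln N/(\varepsilon\gamma)^2\rceil$. By (2), $|\Delta_k|\le\exp(O(D))$. Since $e^L\ge D^2$, Lemma 4 holds simultaneously for all of $\Delta_k$ with probability $1-o(1)$. Lemma 1, with $\xi=\varepsilon\gamma/2$, then shows that the data set is a No instance. Lemma 3 covers satisfiable formulas.

The construction takes time $(NJ)^{O(1)}=2^{o(D)}$. By (2), an algorithm as in the theorem would distinguish the two kinds of formulas in time $\exp(800cRD+o(D))$. This contradicts Gap-ETH for $c=c_0/(2000R)$, which does not depend on $\gamma$. Finally, the choice $L=2\ln D$ gives $N\le D^{20}\le(\ln J)^{21}$. ∎

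A slightly weaker bound follows from the ordinary randomized exponential time hypothesis (ETH).

**Corollary 1.** *Assume randomized ETH. There is an absolute constant $C$ such that, for fixed $0<\gamma\le1/2-\varepsilon$, $\mathrm{Margin}(\gamma,\varepsilon)$ cannot be solved in time $(NJ)^{O(1)}J^{\ln N/(\ln\ln N)^C}$.*

*Proof.* By sparsification [19], ETH excludes time $2^{o(n)}$ for 3-CNF formulas with $n$ clauses. Dinur's PCP theorem [20] converts such a formula into a regular constant-gap instance with $D\le n(\ln n)^{C_0}$, for an absolute constant $C_0$. Apply the reduction with $L=D^{1/(20tR)}$. Then $\ln\ln N=\Omega(\ln D)$ and $NJ=2^{o(n)}$. For $C=C_0+1$, (2) makes the total running time $2^{o(n)}$. ∎

We next turn to the objective of [1]. It replaces each minimum in $\rho_n$ by the average distance under probabilities proportional to $\exp(-d_{\mathbf w}/\sigma)$, where $\sigma$ is the kernel width. Denote the resulting margin by $\bar\rho_n$, and put

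$$F^*=\min_{\mathbf w\ge0,\ \|\mathbf w\|_1\le\beta}\ \frac1N\sum_n\ln\big(1+e^{-\bar\rho_n(\mathbf w)}\big).$$

**Corollary 2.** *Assume randomized Gap-ETH. For each fixed rational $\beta\ge18$ there is $c>0$ such that, for kernel widths $0<\sigma\le1/\ln N$, no algorithm running in time $(NJ)^{O(1)}J^{c\ln N}$ distinguishes $F^*\le e^{1-\beta/4}$ from $F^*\ge1/32$.*

*Proof.* The kernel probabilities minimize the mean distance minus $\sigma$ times the entropy. Each average thus exceeds the corresponding minimum by at most $\sigma\ln N$, and so $|\bar\rho_n-\rho_n|\le1$.

Apply Theorem 3 with $\gamma=1/4$ and $\varepsilon=4/\beta$. In a Yes instance, some feasible vector has $\bar\rho_n\ge\beta/4-1$ for all $n$. In a No instance, every feasible vector has $\bar\rho_n\le2$ on at least a quarter of the samples. Since $\frac14\ln(1+e^{-2})>1/32$, the claim follows. ∎

## 5 Analysis of Query Complexity

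Theorem 3 concerns feature weights on worst-case data. We now allow any classifier, and we take the irrelevant features to be independent noise, as in the simulations of [1].

A statistical-query algorithm [21] submits functions $\phi(\mathbf x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$, called the tolerance. The *population kernel margin* at a point is defined like $\bar\rho_n$, with sums over hits and misses replaced by expectations over the two classes.

**Theorem 4.** *For every $\gamma\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $N$ and all $J\ge N$, there is a family of distributions on $\{0,1\}^J\times\{\pm1\}$ with the following properties.*

1. *Each member has $O(\ln N)$ relevant features, and its other features are independent fair bits. With probability at least $1-1/N$, uniform weights on the relevant features give margin at least $\gamma$ to all of $N$ independent samples.*
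2. *Put $\tau=J^{-c\ln N}$. For a random member of the family and a suitable oracle, any algorithm making at most $1/\tau$ queries of tolerance $\tau$ has classification error at least $1/2-\tau$, with probability at least $1-2\tau$.*
3. *If $\mathbf w\ge0$ and $\|\mathbf w\|_1/\sigma\le c\ln N$, the population kernel margin at every point has absolute value at most $4\|\mathbf w\|_1N^{-c}$.*

*Proof.* Put $\eta=(1/2-\gamma)/10$, $m=\lceil2\eta^{-2}\ln N\rceil$, and $r=\lfloor\frac12\log_2N\rfloor$. Choose $\kappa>0$ so small that $k=\lceil\kappa\ln N\rceil$ satisfies $(em/k)^k2^{-r}<1/2$ for large $N$. Set $c=\kappa/12$.

There exist $\mathbf G\in\mathbb F_2^{m\times r}$ and $\mathbf a\in\mathbb F_2^m$ such that any $k$ rows of $\mathbf G$ are linearly independent, and every vector $\mathbf G\mathbf u+\mathbf a$ has at least $(1/2-\eta)m$ ones. Indeed, a uniformly random choice violates the first condition with probability below $1/2$, and the second with probability at most $2^rN^{-4}$.

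Draw $y$ and $\mathbf u$ uniformly, and let the relevant features be

$$\mathbf G\mathbf u+\mathbf 1[y=1]\,\mathbf a+\mathbf e,$$

where $\mathbf e$ has independent Bernoulli$(\eta)$ entries. Reserve $m$ disjoint sets of $q=\lfloor J/m\rfloor$ positions. A member of the family places the $i$th relevant feature at one position in the $i$th set, and fills all other positions with independent fair bits. Given $y$, any $k$ features are independent and uniform.

*Property 1.* Except with probability $N^{-3}+N(1-2^{-r-1})^{N-1}\le1/N$, each noise vector has at most $2\eta m$ ones, and each sample shares its pair $(\mathbf u,y)$ with another sample. Nearest hits are then within $4\eta$, and all misses are at distance at least $1/2-5\eta$. The margin is at least $1/2-9\eta>\gamma$.

*Property 2.* We use the Fourier argument of [22]. Let $U$ be the uniform law on $(\mathbf x,y)$, and let $P$ be a member of the family. The Fourier coefficients of $dP/dU$ are bounded by one. Every nonconstant character with a nonzero coefficient involves more than $k$ features, all of them relevant.

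Such a character has at least $q^k$ equally likely placements. By Parseval's identity, the corresponding coefficient of a fixed query $\phi$ has mean absolute value at most $q^{-k/2}$. Therefore

$$\mathbb E_P\,\big|P\phi-U\phi\big|\le2^{m+1}q^{-k/2}\le J^{-k/4}\le\tau^3,$$

where the outer expectation is over a random member of the family.

Fix the algorithm's random choices and run it with the answers $U\phi$. If it outputs the classifier $h$, append the query $y\,h(\mathbf x)$, whose mean under $U$ is zero. By Markov's inequality and a union bound, all these answers are valid for $P$ with probability at least $1-(1/\tau+1)\tau^2\ge1-2\tau$. On this event, an oracle that returns $U\phi$ whenever permitted produces the same run, and $h$ has error at least $1/2-\tau$.

*Property 3.* For $\mathbf w\ne0$, fix a point $\mathbf x$ and put $B=\|\mathbf w\|_1/\sigma\le k/8$. The variable $d=d_{\mathbf w}(\mathbf x,\mathbf x')/\|\mathbf w\|_1\in[0,1]$ is affine in the bits of $\mathbf x'$. Its first $k$ moments are thus the same in both classes.

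By Taylor's theorem, the class-conditional means of $e^{-Bd}$ differ by at most $2B^k/k!$, and so do those of $d\,e^{-Bd}$. Since $e^{-Bd}\ge e^{-B}$, the two kernel averages of $d$ differ by at most

$$4e^BB^k/k!\le4\cdot2^{-k}\le4N^{-c}.\qquad∎$$

By property 1, the nearest-neighbor rule is accurate once the relevant features are known. There are only $J^{O(\ln N)}$ candidate sets, and a validation sample of size $O(\ln N\ln J)$ suffices to select among them to any fixed accuracy. The obstacle is therefore computational, and the exponent in property 2 has the right order.

## 6 Discussion

The question studied here comes from the observation in [1] that a nonlinear problem becomes linear once the neighbors are known. Our results measure the cost of not knowing them. Above margin one half, the constraints from misses alone force close hits to exist. Below one half, under Gap-ETH, finding the hits costs as much as searching all sparse weight vectors, up to a constant factor in the exponent.

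The results also describe a tradeoff in the kernel width. Wide kernels give the contraction theorem of [1], but Theorem 4 shows that they can erase a margin close to $1/2$. Narrow kernels preserve the margin, but Corollary 2 shows that the objective is then hard to approximate. Both bounds concern the scale $\sigma\asymp\|\mathbf w\|_1/\ln N$. They are worst-case statements and do not conflict with the experiments in [1].

Several ingredients have earlier origins. Besides the agreement framework of [13], [14], Lemma 4 uses the large-deviation calculation familiar from Derrida's random energy model [23]. Hiding a label in a coset of a linear code is the standard construction from secret sharing [24]. The contribution here is the seed-and-mask construction, together with the comparison (4). That comparison handles arbitrary real weights and gives the exponent its tight joint dependence on $N$ and $\gamma$.

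Three questions remain open. The case $\gamma=1/2$ is not settled. Our reduction works in the regime $J\gg N$, with $\ln N$ at most a small power of $\ln J$, and does not give the tight exponent when $N$ and $J$ are comparable. Finally, for arbitrary output classifiers, we have not determined how the exponent depends on $\gamma$.
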